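# Adversarial Delays Without Drift

Claude

*Autonomous unpublished manuscript*

## A Delayed mirror descent with a moving comparator

**Learning from stale subgradients** The algorithm `online-mirror-descent` makes each decision from the sum of the subgradients it has received. If an adversary holds feedback back, some terms of that sum are missing. For example, a learner choosing among $n$ experts may have to weight them by costs that are many rounds out of date. Quanrud and Khashabi [1, Theorem A.5] showed that the algorithm tolerates this in every norm: the usual regret bound remains valid once the number of rounds $T$ is replaced by the total delay $D$. For experts, the regret is $O(\sqrt{D\ln n})$.

Their proof, like the later reductions in [2, 3], splits the regret into that of an undelayed learner and a *drift* term, which measures how far the real learner is from the undelayed one. The simplest version we know is due to Hsieh, Iutzeler, Malick and Mertikopoulos [4, Theorem 2]. It defines a virtual run that sees every subgradient on time, and then takes three steps.

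1. Bound the regret of the virtual run by the undelayed theorem.
2. Bound the distance between the two runs by a stability lemma, which says that the mirror map is Lipschitz.
3. Count the missing subgradients.

Flaspohler et al. [5] instead treat the missing subgradients as the error of an optimistic hint. This moves the work into a refined regret bound for optimistic learning [5, Theorem 3], because the usual bound is quadratic in the hint error and is too weak here.

In this section, we prove the theorem with steps 1 and 2 both removed. There is no virtual run, and no distance between iterates is bounded. We move the *comparator* a short way toward the point just played, and apply the definition of strong convexity once. The proof needs no lemma, and uses no conjugate function, Bregman divergence or first-order optimality condition.

Three ingredients come from earlier work. The count in step 3 is standard [3, 4]. Inducting on a claim about all comparators at once is the pattern of the be-the-leader argument [6]. Reference points that mix the comparator with the iterates were used by Zamani and Glineur [7] to study the last iterate of the subgradient method. Our contribution is to let the number of missing subgradients set the mixing weight, which we have not seen done before.

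**Definitions from convex analysis** Fix a norm $\|\cdot\|$ on $\mathbb{R}^n$. Its *dual norm* is $\|g\|_* \stackrel{\text{def}}{=} \sup_{\|v\|\le 1}\langle g,v\rangle$, so that $\langle g,v\rangle\le\|g\|_*\|v\|$. A vector $g$ is a *subgradient* of $f$ at $x$ if $f(x)-f(y)\le\langle g,x-y\rangle$ for all $y$.

A function $\varphi$ on a convex set $K$ is *strongly convex with modulus $\sigma>0$* if, for all $x,y\in K$ and $\alpha\in[0,1]$,

$$\varphi(\alpha x+(1-\alpha)y)\le\alpha\varphi(x)+(1-\alpha)\varphi(y)-\frac{\sigma}{2}\alpha(1-\alpha)\|x-y\|^2. \tag{1}$$

Adding a linear function to $\varphi$ preserves this inequality.<sup>†</sup>

**Mirror descent** The algorithm is specified by a step size $\eta>0$ and a *regularizer* $\varphi$, which is a closed, strongly convex function with domain $K$. It keeps a dual point $\bar x_t$, starting from $\bar x_1=0$, and in round $t$ it plays<sup>‡</sup>

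$$x_t\stackrel{\text{def}}{=}\arg\min_{x\in K}\{\varphi(x)-\langle\bar x_t,x\rangle\}.$$

The feedback for round $t$ is a subgradient $g_t$ of the loss $f_t$ at $x_t$. On receiving $g_t$, the algorithm subtracts $\eta g_t$ from its dual point.

*Example A.1.* For a starting point $x_1\in K$, the regularizer $\frac12\|x-x_1\|_2^2$ has modulus 1 in the Euclidean norm. It gives gradient descent with lazy projections.

*Example A.2.* On the probability simplex, the regularizer $\sum_i x_i\ln x_i$ has modulus 1 in the $L_1$-norm. It gives exponential weights.

**Mirror descent with late feedback** The adversary assigns each round $s$ an integer delay $d_s\ge1$ and delivers $g_s$ at the end of round $s+d_s-1$, which may be after the game is over. Let $D\stackrel{\text{def}}{=}\sum_{s=1}^T d_s$, so that $D=T$ when nothing is late. When $x_t$ is chosen, the rounds whose feedback is unseen are

$$U_t\stackrel{\text{def}}{=}\{s\in[T]: s\le t<s+d_s\}.$$

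This set always contains $t$. Each round $s$ belongs to at most $d_s$ of these sets, so

$$\sum_{t=1}^T|U_t|\le D. \tag{2}$$

The algorithm applies every subgradient on delivery, so $x_t$ minimizes

$$h_t(x)\stackrel{\text{def}}{=}\varphi(x)+\eta\sum_{s\in[t]\setminus U_t}\langle g_s,x\rangle$$

over $K$. The following is [1, Theorem A.5] with explicit constants.

**Theorem A.3.** *Let $K\subseteq\mathbb{R}^n$ be closed and convex, and let $\varphi$ be a regularizer on $K$ with modulus $\sigma$ in the norm $\|\cdot\|$. Suppose the losses $f_1,\dots,f_T$ are convex and $\|g_t\|_*\le L$ for all $t$. For any delays, any $\eta>0$ and any $y\in K$, the points played by `online-mirror-descent` satisfy*

$$\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(y)\le\frac{\varphi(y)-\varphi(x_1)}{\eta}+\frac{2\eta L^2D}{\sigma}.$$

The bound holds for each realized sequence of losses and delays, so the adversary may be adaptive. In Example A.1, if $K$ has diameter $\Delta$, then $\eta=\Delta/(2L\sqrt D)$ gives regret at most $2\Delta L\sqrt D$. In Example A.2, with costs in $[-1,1]^n$, the choice $\eta=\sqrt{\ln(n)/(2D)}$ gives regret at most $\sqrt{8D\ln n}$.

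*Proof of Theorem A.3.* For $y\in K$ and $0\le t\le T$, let

$$R_t(y)\stackrel{\text{def}}{=}\eta\sum_{s=1}^t\langle g_s,x_s-y\rangle-\varphi(y).$$

Fix $t\ge 1$ and $y\in K$, and write $u=|U_t|$. Move $y$ toward $x_t$ by the step $v=(x_t-y)/(u+1)$, arriving at $z=y+v\in K$. By the definitions of $R_t$ and $h_t$,

$$R_t(y)-R_{t-1}(z)=\eta\langle g_t,x_t-z\rangle+\eta\sum_{s\in U_t}\langle g_s,z-y\rangle+\big(h_t(z)-h_t(y)\big). \tag{3}$$

Since $x_t-z=uv$ and $z-y=v$, each of the first two terms is at most $u\eta L\|v\|$. For the third, apply (1) to $h_t$ with $\alpha=1/(u+1)$, and use $h_t(x_t)\le h_t(y)$. This gives $h_t(z)-h_t(y)\le-u\sigma\|v\|^2/2$. Completing the square,

$$R_t(y)-R_{t-1}(z)\le u\Big(2\eta L\|v\|-\frac{\sigma}{2}\|v\|^2\Big)\le\frac{2\eta^2L^2}{\sigma}\,|U_t|.$$

Thus round $t$ raises $\sup_K R_t$ by at most $2\eta^2L^2|U_t|/\sigma$. Initially $\sup_K R_0=-\varphi(x_1)$, because $x_1$ minimizes $h_1=\varphi$. By the subgradient inequality and (2), every $y\in K$ satisfies

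$$\eta\sum_{t=1}^T\big(f_t(x_t)-f_t(y)\big)\le\varphi(y)+R_T(y)\le\varphi(y)-\varphi(x_1)+\frac{2\eta^2L^2D}{\sigma}.\qquad\blacksquare$$

<sup>†</sup>The form of strong convexity used in the proof in [1] is $\varphi(y)\ge\varphi(x)+\langle p,y-x\rangle+\frac\sigma2\|y-x\|^2$ for $p\in\partial\varphi(x)$. It implies (1): in the relative interior of $K$, average two instances based at $\alpha x+(1-\alpha)y$, and extend to the boundary by the continuity of closed convex functions along segments. Strong convexity is also described in [1] as convexity of $\varphi-\frac\sigma2\|\cdot\|^2$. That description is equivalent for Euclidean norms but not in general. On the simplex, for instance, $\|\cdot\|_1$ is constant.

<sup>‡</sup>In [1] this point is written both in this way and as the gradient at $\bar x_t$ of the conjugate $\bar\varphi(w)=\sup_x\{\langle w,x\rangle-\varphi(x)\}$. The two agree because the affine function $w\mapsto\langle w,x_t\rangle-\varphi(x_t)$ lies below $\bar\varphi$ and touches it at $\bar x_t$.

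## B Longer steps and sharp constants

When no feedback is late, the classical analysis of mirror descent has $T/2$ where Theorem A.3 has $2T$. A slightly longer step in the same proof recovers this factor, and gives the exact constant for every schedule of delays. The resulting upper bound can also be obtained from [4, Theorem 2] or [5, Theorem 3]. Section A does not depend on it.

**Theorem B.1.** *Under the hypotheses of Theorem A.3, for all $y\in K$,*

$$\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(y)\le\frac{\varphi(y)-\varphi(x_1)}{\eta}+\frac{\eta L^2}{\sigma}\sum_{t=1}^T\Big(|U_t|-\frac12\Big),$$

*and the last sum is at most $D-T/2$. For all $\eta,\sigma,L>0$ and every schedule of delays, some instance and comparator attain equality.*

*Proof.* Fix $t$, $y$ and $u=|U_t|$ as before, but now take $v=(x_t-y)/u$ and $z=y+v$. By (1), the function

$$q(\lambda)\stackrel{\text{def}}{=}h_t(x_t-\lambda v)-\frac\sigma2\lambda^2\|v\|^2$$

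is convex on $[0,u]$. Since $x_t$ minimizes $h_t$, we have $q(\lambda)\ge q(0)-\sigma\lambda^2\|v\|^2/2$. The right derivative of $q$ at $0$ is therefore nonnegative, and $q$ is nondecreasing. The inequality $q(u-1)\le q(u)$ reads

$$h_t(z)-h_t(y)\le-(2u-1)\frac\sigma2\|v\|^2.$$

Identity (3) holds for every $z\in K$, and now $x_t-z=(u-1)v$. Hence

$$R_t(y)-R_{t-1}(z)\le(2u-1)\Big(\eta L\|v\|-\frac\sigma2\|v\|^2\Big)\le\frac{\eta^2L^2}{\sigma}\Big(|U_t|-\frac12\Big).$$

Summing over the rounds as before proves the regret bound, and (2) bounds the sum by $D-T/2$.

For equality, take $K=\mathbb{R}$, $\varphi(x)=\sigma x^2/2$ and $f_t(x)=-Lx$. The algorithm plays $x_t=\eta L(t-|U_t|)/\sigma$, and in particular $x_1=0$. Against $y=\eta LT/\sigma$, its regret is

$$\frac{\eta L^2}{\sigma}\sum_{t=1}^T\big(T-t+|U_t|\big)=\frac{\eta L^2T^2}{2\sigma}+\frac{\eta L^2}{\sigma}\sum_{t=1}^T\Big(|U_t|-\frac12\Big).$$

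The first term on the right equals $(\varphi(y)-\varphi(x_1))/\eta$. ■
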